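# How Much Must a Gradient Predictor Remember? Memory Lower Bounds for Smooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic-AMSGrad guesses the next gradient from its last $r$ iterates. We ask how much a method has to remember before its memory improves the worst-case rate. Let $f:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient, a $\rho$-Lipschitz Hessian and initial gap $\Delta$. We prove that every randomized algorithm that keeps $M$ bits between exact gradient queries needs
$$\Omega\Big(\min\Big\{\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4},\ \frac{d^2}{M}\,\Delta\rho^{1/2}\epsilon^{-3/2}\Big\}\Big)$$
queries in the worst case to find an $\epsilon$-stationary point. This holds for small $\epsilon$, at least polylogarithmic dimension, and $d\le M\le d^2/C$, where $C$ is an absolute constant. The bound is tight from nearly linear memory up to $M=d^2(\rho\epsilon)^{1/4}/L^{1/2}$. In that range an optimistic method storing four vectors is optimal. The bound also shows that matching the known complexity of full-matrix methods can require $d^{5/3-o(1)}$ bits. The main tool is a trade-off between stored bits and matrix–vector products for positive definite linear systems.

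## 1 Introduction

Most algorithms for training large models keep a few vectors of the size of the model. AMSGrad (Reddi et al. (2018)) keeps moment estimates, while L-BFGS and Anderson acceleration keep a short history. Optimistic-AMSGrad (Anonymous (2020)) applies the extrapolation method of Scieur et al. (2016) to its last $r$ iterates, and uses the gradient at the extrapolated point as its guess of the next gradient. Its authors argue that this is much cheaper than storing a matrix. They observe that $r=3,5,10$ perform about equally, and they leave better predictors for future work.

With enough memory, better predictors exist. Jiang et al. (2024) predict gradients with a learned $d\times d$ matrix. Adil et al. (2025) store an approximate Hessian and find an $\epsilon$-stationary point with $\tilde O(d^{1/3}\epsilon^{-3/2}+d)$ gradients. In moderate dimension both beat the dimension-free rate $\epsilon^{-7/4}$. One may hope that a well-chosen short history gives the same gain.

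In this paper we show that it does not, in the worst case over functions with Lipschitz gradient and Hessian. Our lower bound restricts only the number of bits carried from one query to the next. It therefore covers every finite-precision choice of predictor, momentum rule and preconditioner. For example, take unit problem constants and $d\approx\epsilon^{-1/4}$. Unlimited memory allows $\tilde O(\epsilon^{-19/12})$ queries, whereas $\tilde O(d)$ bits force $\tilde\Omega(\epsilon^{-7/4})$.

The earlier memory–query lower bounds that we know for general first-order algorithms concern nonsmooth convex problems. Appendix A compares the results.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants. All maps are measurable.

### 2.1 A brief review of finding stationary points

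Let $\mathcal F$ be the class of $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, $\rho$-Lipschitz Hessian and $f(0)-\inf f\le\Delta$. A point $w$ is $\epsilon$-stationary if $\|\nabla f(w)\|\le\epsilon$. Define
$$N:=\Delta\sqrt\rho\,\epsilon^{-3/2},\qquad \kappa:=L/\sqrt{\rho\epsilon}.$$
For $N,\kappa\ge1$, accelerated methods use $O(N\sqrt\kappa)$ gradients (Li & Lin (2023)). This is the $\epsilon^{-7/4}$ rate. In the same range, and with no restriction on memory, $\tilde O(d^{1/3}N+d)$ gradients suffice (Adil et al. (2025), Corollary 1).

### 2.2 Algorithms with bounded memory

Our model follows Woodworth & Srebro (2019). An *$M$-bit algorithm* has a state $\sigma_t\in\{0,1\}^M$, with $\sigma_0$ fixed, and a read-only random seed $\omega$ of unlimited length. In round $t$ it computes
$$w_t=\mathrm{query}_t(\sigma_{t-1},\omega),\qquad \sigma_t=\mathrm{update}_t\big(\sigma_{t-1},f(w_t),\nabla f(w_t),\omega\big).$$
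The two maps are arbitrary and may depend on all problem parameters. The answers are exact, and workspace within a round is free. The algorithm *succeeds* if one of its queries is $\epsilon$-stationary.

Optimistic-AMSGrad with window $r$, run with $b$-bit numbers, is an $M$-bit algorithm with $M=O(brd)$. The same holds for L-BFGS and Anderson acceleration.

## 3 The limits of a short memory

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Assume that $N,\kappa\ge C$, $d\ge C\log^2N$ and $d\le M\le d^2/C$. If an $M$-bit algorithm succeeds within $T$ queries with probability at least $1/2$ on every $f\in\mathcal F$, then*
$$T\ \ge\ c\,N\min\Big\{\sqrt\kappa,\ \frac{d^2}{M}\Big\}.\tag{1}$$

The proof is in Appendix C. The hard function poses about $N$ linear systems, one after another, all with the same matrix. The right-hand sides are drawn from a list whose solutions do not fit in memory. Solving one system is the only likely way to reach the next.

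### 3.1 Tightness and consequences

Algorithm 1 applies the two interleaved optimistic updates to the step $u_t$. Its guess $m_t$ uses only linear extrapolation. It is a variant of the methods of Cutkosky et al. (2023) and Patitucci et al. (2025), and its rate is known. We include it to verify that rate in the bit model.

**Algorithm 1** (in units where $\epsilon=\rho=1$)

1. Let $P=\lceil2\sqrt\kappa\rceil$, and let $\Pi$ project onto the centered ball of radius $1/(2P)$. Set $x_0=u_{1/2}=0$.
2. For $t=1,2,\dots$:
   - $m_t=\nabla f(x_{t-1}+\tfrac12u_{t-1/2})$ and $u_t=\Pi[u_{t-1/2}-m_t/\kappa]$.
   - $g_t=\nabla f(x_{t-1}+\tfrac12u_t)$ and $u_{t+1/2}=\Pi[u_{t-1/2}-g_t/\kappa]$.
   - $x_t=x_{t-1}+u_t$.
   - If $P$ divides $t$, query the average of the last $P$ midpoints $x_{s-1}+\frac12u_s$.

**Proposition 1.** *For $N,\kappa\ge1$, Algorithm 1 can be run with $O(d\log(2d\kappa N))$ bits so that it succeeds on every $f\in\mathcal F$ within $O(N\sqrt\kappa)$ queries.*

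The proof is in Appendix D. Together with Theorem 1 it gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose also that $Cd\log(d\kappa N)\le M\le d^2/\sqrt\kappa$. Then the optimal query complexity of $M$-bit algorithms on $\mathcal F$ is*
$$\Theta\big(\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}\big).$$

In this setting, no predictor with window $r=O(d/(b\sqrt\kappa))$ improves on Algorithm 1 by more than a constant factor. This is a worst-case counterpart of the reported insensitivity of Optimistic-AMSGrad to $r$.

**Corollary 2.** *Fix $\xi\in[0,2/3)$. Let $L=\rho=\Delta=1$ and $d=\lceil\epsilon^{-1/4}\rceil$, with $\epsilon\to0$. Algorithms with $d^{1+\xi}$ bits need $\Omega(\epsilon^{-7/4+\xi/4})$ queries. This is polynomially more than the $\tilde O(\epsilon^{-19/12})$ queries that suffice with unlimited memory.*

To see this, substitute $N=\epsilon^{-3/2}$ and $\sqrt\kappa=\epsilon^{-1/4}$ in (1) and in the bound of Adil et al. (2025). Matching their bound in this regime thus requires $d^{5/3-o(1)}$ bits.

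## 4 Predicting the minimizer of a quadratic

Extrapolation methods model the iterates by a linear recurrence and estimate its fixed point. For gradient descent on $\frac12\langle y,Ay\rangle-\langle v,y\rangle$ the model is exact, and the fixed point is $A^{-1}v$. The next theorem bounds how much stored information about $A$ can help to find it.

**Theorem 2.** *Let $d,\kappa\ge C$, $0<\delta\le1/C$ and $M\ge1$. Consider a randomized scheme that first stores $M$ bits about a real symmetric $d\times d$ matrix $A$, computed in any way. It then receives a unit vector $v$, makes $q$ adaptive products with $A$, and outputs $y$. The second phase has unlimited workspace, and the phases may share randomness. Suppose that $\|y-A^{-1}v\|\le\delta$ with probability at least $2/3$ for every $v$ and every $I\preceq A\preceq\kappa I$. Then*
$$q+2\ \ge\ c\min\Big\{d,\ \sqrt\kappa\log\frac1\delta,\ \frac{d^2}{M}\log\frac1\delta\Big\}.$$

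Conjugate gradients attains the minimum of the first two terms with nothing stored in advance. So a preconditioner described by at most $d^2/\sqrt\kappa$ bits saves at most a constant factor in the worst case.

Both theorems follow from one estimate, proved in Appendix B. We identify $\mathbb C^{2K}$ with $\mathbb R^{4K}$, so that a Hermitian matrix is also a real symmetric one. Let $e_1,\dots,e_{2K}$ be the standard basis of $\mathbb C^{2K}$.

**Proposition 2.** *For every integer $K\ge4$ and real $n\ge1$, there is a random positive definite Hermitian $2K\times2K$ matrix $A$ with the following properties.*

*(a) With probability at least $0.99$, $I\preceq A\preceq(52n)^2I$.*

*(b) Let $B\in\mathbb C^{2K\times m}$ be fixed with orthonormal columns, where $1\le m\le K/2$. Let a deterministic procedure make at most $K$ adaptive products with $A$ and output $Y$. Then for $0<\delta\le10^{-3}$,*
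$$\mathbb P\big(\|Y-A^{-1}B\|_F\le\delta\sqrt m\big)\le e^{4K^2/n}\,(1000\,\delta)^{mK}.\tag{2}$$

The exponent $mK$ is proportional to the number of entries of the solutions. This makes (2) small enough for a union bound over all memory states.

## 5 Conclusion

For functions with Lipschitz gradient and Hessian, we determined the optimal query complexity over the range of memory sizes in Corollary 1. In that range a longer history does not improve the worst-case rate of an optimistic method, or of any other method.

We have no matching upper bound for $M\gg d^2/\sqrt\kappa$, and we do not know whether $5/3$ can be raised to $2$. The constants are large. The results count bits, so they do not cover registers of infinite precision. They also leave room for gains on objectives with more structure.

## A Comparison to related works

### A.1 Comparison to some nonconvex optimization works

Zhou (2026) proves the $\Omega(\epsilon^{-7/4})$ bound for deterministic algorithms, and Zhang et al. (2026) extend it to randomized ones. These results allow the dimension to be as large as needed. By Adil et al. (2025), they cannot hold with unlimited memory in the dimension of Corollary 2. The idea that each unit of progress should cost one ill-conditioned quadratic comes from Zhou's block chain. That construction uses new coordinates for each block, while ours reuses one matrix.

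Wu et al. (2026) prove trade-offs between gradient and Hessian queries from logarithmic dimension on. Hidden paths go back at least to Vavasis (1993), and recursive ones appear in recent fixed-dimension bounds (arXiv:2612.46252). Hiding random directions behind flat gates is standard (Carmon et al. (2020)).

### A.2 Comparison to other memory lower bounds

Marsden et al. (2022) show that query-efficient convex optimization requires superlinear memory. Blanchard et al. (2023), Chen & Peng (2023) and Menart et al. (2026) strengthen this. Their objectives are nonsmooth maxima whose subgradients expose one row of a hidden matrix at a time. A Lipschitz Hessian instead lets an algorithm multiply the local curvature by any vector, which calls for a different argument.

Arjevani & Shamir (2016) and Kuruzov et al. (2026) treat smooth problems, but restrict the form of the updates.

### A.3 Comparison to works on linear systems

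Braverman et al. (2020) prove matrix–vector lower bounds, without stored information, by conditioning a Wishart matrix on adaptive queries. We borrow their use of Schur complements. Our ensemble is the matrix generalized inverse Gaussian law, whose Schur complements were studied by Butler (1998). The new step is the change of measure in Lemma 2.

Handling stored information by solving many instances at once is a known technique in cryptography (e.g., Chung et al. (2020)). The shape $qM\gtrsim d^2$ parallels the bound of Yao (1990) for inverting permutations.

## B Proofs of Proposition 2 and Theorem 2

Put $\alpha=K/n^2$. For $\Sigma\succ0$, let
$$Z(\Sigma)=\int_{X\succ0}(\det X)^{-2K}\exp\big(-\alpha\operatorname{tr}X-\operatorname{tr}(\Sigma X^{-1})\big)\,dX,$$
where $dX$ is Lebesgue measure on Hermitian $2K\times2K$ matrices. Under $\mathbb P$, let $X$ have density proportional to this integrand with $\Sigma=KI$. We take $A=52X$.

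We use three standard facts.

- Inversion on $k\times k$ Hermitian matrices has Jacobian $(\det S)^{-2k}$.
- If $G$ is a standard complex Gaussian $K\times K$ matrix, then $GG^*$ has density proportional to $e^{-\operatorname{tr}(\cdot)}$ on the positive cone.
- If $G$ is standard complex Gaussian of size $m\times k$ with $m\le k$, then $\det(GG^*)$ is a product of independent Gamma variables of shapes $k,k-1,\dots,k-m+1$.

### B.1 The spectrum

*Proof of Proposition 2(a).* Let $\gamma=K/n$. The matrix $H=X/n$ has density proportional to $(\det H)^{-2K}e^{-\gamma\operatorname{tr}(H+H^{-1})}$. This law is invariant under inversion and under unitary conjugation.

Write the first column of $H$ as $h\,(1,t)^\top$. Given $t$ and the Schur complement of $h$, the density of $h$ is proportional to
$$\pi(h)=h^{2K-2}\exp\big(-\gamma(1+\|t\|^2)h-\gamma/h\big).$$
For $h\ge13n$,
$$2\pi(2h)/\pi(h)\le2^{2K}e^{-\gamma h+\gamma/(2h)}\le e^{-11K}.$$
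Hence $\mathbb P(v^*Hv\ge26n)\le e^{-11K}$ for each unit vector $v$.

A $1/4$-net of the sphere with at most $9^{4K}$ points gives $\mathbb P(\|H\|>52n)\le e^{-2K}$. The same bound holds for $H^{-1}$. Since $A=52nH$, the claim follows. ∎

### B.2 A change of measure

**Lemma 1.** *For $0<\theta\le1$, we have $\theta^{K^2}Z(\theta KI)/Z(KI)\le e^{4K^2/n}$.*

*Proof.* The measure $(\det X)^{-2K}dX$ is scale invariant. Rescale $X$, apply Weyl's integration formula, and write the eigenvalues as $e^{x_i}$. This shows that $Z(\beta I)$ is a fixed constant times $z(\sqrt{\alpha\beta})$, where
$$z(\gamma)=\int_{\mathbb R^{2K}}\prod_{i<j}\sinh^2\frac{x_i-x_j}2\ \exp\Big(-2\gamma\sum_i\cosh x_i\Big)dx.$$
Let $\phi_i=\tanh(x_i/2)$. Then
$$\partial_i\phi_i=\tfrac12(1-\phi_i^2),\qquad(\phi_i-\phi_j)\coth\tfrac{x_i-x_j}2=1-\phi_i\phi_j,\qquad\phi_i\sinh x_i=\cosh x_i-1.$$
Integrate by parts against the vector field $(\phi_i)_i$. With expectation taken under the normalized integrand,
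$$2\gamma\,\mathbb E\sum_i(\cosh x_i-1)=\tfrac12\,\mathbb E\sum_{i,j}(1-\phi_i\phi_j)=2K^2-\tfrac12\,\mathbb E\Big(\sum_i\phi_i\Big)^2\le2K^2.$$
Thus $-z'(\gamma)/z(\gamma)\le2K^2/\gamma+4K$. Integrating from $\sqrt\theta K/n$ to $K/n$ proves the lemma. ∎

Now fix a deterministic procedure. By orthogonalizing and padding, we may assume that it makes exactly $K$ complex-orthonormal queries, the columns of $V$. Let $\tau=(V,XV)$ be the transcript. Complete $V$ to a unitary matrix $(V,V_\perp)$ as a function of $\tau$, and let $X_{ij}$ be the blocks of $X$ in this basis. Define
$$S=X_{22}-X_{21}X_{11}^{-1}X_{12},\qquad\Gamma=VX_{11}^{-1}V^*,\qquad J=V_\perp-VX_{11}^{-1}X_{12}.$$
Block inversion gives
$$X^{-1}=\Gamma+R,\qquad R:=JS^{-1}J^*=UWU^*,\tag{3}$$
where $U=J(J^*J)^{-1/2}$ has orthonormal columns and $W=(J^*J)^{1/2}S^{-1}(J^*J)^{1/2}$. The matrices $\Gamma$, $J$ and $U$ are functions of $\tau$.

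**Lemma 2.** *There is a probability measure $\mathbb Q$ with $\mathbb P\le e^{4K^2/n}\,\mathbb Q$ under which:*

*(i) $W$ is independent of $\tau$ and has the law of $GG^*/K$, where $G$ is a standard complex Gaussian $K\times K$ matrix;*

*(ii) the range of $U$ is a uniformly random $K$-dimensional subspace.*

*Proof.* Each answer is a linear function of $X$ chosen from the earlier answers. By induction and Fubini's theorem, the conditional density of $X$ given $\tau$ is the prior density restricted to the affine space of matrices consistent with $\tau$, normalized.

This space is parametrized by $S$. On it, $\det X=\det X_{11}\det S$, and $\operatorname{tr}X-\operatorname{tr}S$ is constant. So, given $\tau$, the density of $S\succ0$ is proportional to
$$(\det S)^{-2K}\exp(-\alpha\operatorname{tr}S-K\operatorname{tr}R).\tag{4}$$

Let $\Sigma\succeq KI$. By definition,
$$Z(\theta\Sigma)/Z(KI)=\mathbb E\exp\big(K\operatorname{tr}X^{-1}-\theta\operatorname{tr}(\Sigma X^{-1})\big).$$
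Condition on $\tau$, use (3) and (4), and replace $S$ by $\theta S$ in the inner integral. This multiplies $(\det S)^{-2K}dS$ by $\theta^{-K^2}$. We obtain
$$\theta^{K^2}\frac{Z(\theta\Sigma)}{Z(KI)}=\mathbb E\exp\Big(K\operatorname{tr}\Gamma-\theta\operatorname{tr}(\Sigma\Gamma)+(1-\theta)\alpha\operatorname{tr}S-\operatorname{tr}\big((\Sigma-KI)R\big)\Big).$$
The integrand increases as $\theta\downarrow0$. By monotone convergence,
$$\lim_{\theta\downarrow0}\theta^{K^2}\frac{Z(\theta\Sigma)}{Z(KI)}=\mathbb E\Big[e^{K\operatorname{tr}\Gamma+\alpha\operatorname{tr}S}\,e^{-\operatorname{tr}((\Sigma-KI)R)}\Big].\tag{5}$$

Take $\Sigma=KI$. By Lemma 1, the weight $e^{K\operatorname{tr}\Gamma+\alpha\operatorname{tr}S}$ has mean at most $e^{4K^2/n}$. Let $\mathbb Q$ be $\mathbb P$ multiplied by this weight and normalized. The weight is at least $1$, so $\mathbb P\le e^{4K^2/n}\mathbb Q$.

Under $\mathbb Q$, the factor $e^{-\alpha\operatorname{tr}S}$ disappears from (4). By the Jacobian of inversion, the conditional density of $W$ is then proportional to $e^{-K\operatorname{tr}W}$. This proves (i).

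Up to normalization, the right side of (5) is the Laplace transform of $R$ under $\mathbb Q$, evaluated at $\Sigma-KI$. The left side is unchanged when $\Sigma$ is conjugated by a unitary matrix. Since the Laplace transform on the positive cone determines the law, $R$ is unitarily invariant under $\mathbb Q$. Its range is that of $U$, which proves (ii). ∎

### B.3 The small-ball estimate

*Proof of Proposition 2(b).* By Lemma 2 and $A=52X$, it suffices to show that, for any function $Y$ of $\tau$ and any $\eta\le1/18$,
$$\mathbb Q\big(\|Y-X^{-1}B\|_F\le\eta\sqrt m\big)\le(18\eta)^{mK}.\tag{6}$$

Let $\nu=K-m\ge K/2$. Write the polar decomposition $U^*B=O\Lambda$, where $\Lambda^2=B^*UU^*B$. By (ii), $\Lambda$ is almost surely invertible. Complete $O$ to a unitary matrix $(O,O_\perp)$.

By (3), the event in (6) puts the $\nu\times m$ matrix $O_\perp^*WO\Lambda$ in a ball of radius $\eta\sqrt m$ whose center is a function of $\tau$. By (i), this matrix is distributed as $G_2G_1^*\Lambda/K$. Here $G_1$ and $G_2$ are standard complex Gaussian, of sizes $m\times K$ and $\nu\times K$, and are independent of each other and of $\tau$.

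Given $\tau$ and $G_1$, its rows are independent Gaussian vectors, so its density is at most
$$(K^2/\pi)^{m\nu}\det(\Lambda^2)^{-\nu}\det(G_1G_1^*)^{-\nu}.$$
The ball has volume $(\pi\eta^2m)^{m\nu}/(m\nu)!\le(\pi e\eta^2/\nu)^{m\nu}$.

The Gamma factorization gives
$$\mathbb E\det(G_1G_1^*)^{-\nu}=\prod_{i=0}^{m-1}\frac{(m-i-1)!}{(K-i-1)!}\le(\nu!)^{-m}\le(e/\nu)^{m\nu}.$$

To treat $\Lambda$, let $F$ be a standard complex Gaussian $2K\times m$ matrix with upper half $F_1$. By (ii), $\det\Lambda^2$ has the law of $\det(F_1^*F_1)/\det(F^*F)$. This ratio depends only on the range of $F$, so it is independent of $F^*F$. The Gamma factorization also gives $\mathbb E\det(F^*F)^{-\nu}\ge(2K)^{-m\nu}$. Hence
$$\mathbb E_{\mathbb Q}\det(\Lambda^2)^{-\nu}=\frac{\mathbb E\det(F_1^*F_1)^{-\nu}}{\mathbb E\det(F^*F)^{-\nu}}\le(2eK/\nu)^{m\nu}.$$

Multiplying these bounds, the probability in (6) is at most
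$$\big(2e^3\eta^2K^3/\nu^3\big)^{m\nu}\le(18\eta)^{2m\nu}\le(18\eta)^{mK}.\qquad∎$$

### B.4 Proof of Theorem 2

Take $K=\lfloor d/4\rfloor$ and $n=\sqrt\kappa/52$, and pad the matrix of Proposition 2 with an identity block. If $q+2>K$, the claim holds. Otherwise let $m=\lfloor K/(q+2)\rfloor$.

Run the scheme on $e_1,\dots,e_{2m}$ with the same stored string. When $I\preceq A\preceq\kappa I$, the expected fraction of systems solved is at least $2/3$. So at least $m$ of them are solved with probability at least $0.99/3>1/4$.

For a fixed seed, stored string and set of $m$ indices, the corresponding runs form one deterministic procedure with at most $K$ products. A union bound over strings and sets, with (2), gives
$$1/4\le2^{M+2m}e^{4K^2/n}(1000\delta)^{mK}.$$
For $\delta\le1/C$ this implies $\frac12mK\log(1/\delta)\le M+4K^2/n$. Since $m\ge K/(2(q+2))$, the theorem follows. ∎

## C Proof of Theorem 1

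Fix $\delta=10^{-30}$. The parameters $n\ge4$ and $N_0=2^k$, with $2\le N_0\le N$, are chosen in C.4. Set
$$K=\lfloor d/8\rfloor,\quad m=\lceil\max\{M/K,\,K/n\}\rceil,\quad q=\lfloor K/m\rfloor,\quad p=\lceil4\log(200N_0^3K)\rceil.$$
If the constant $C$ in the theorem is large enough, then
$$m\le K/2,\qquad q\ge\tfrac14\min\{n,K^2/M\},\qquad4K+2kp\le d,\qquad N_0K\le2^K.\tag{7}$$

### C.1 The hard function

The variables are $y\in\mathbb R^{4K}$ and $z_l,z_l'\in\mathbb R^p$ for $l=1,\dots,k$. The remaining coordinates are unused.

Draw $A$ from Proposition 2, and call it *good* if it satisfies the bounds in (a). Fix a maximal $\delta/8$-separated set $\mathcal N\subset\mathbb R^{4K}$. By volume comparison, a ball of radius $\delta$ contains at most $17^{4K}$ of its points. For $i\le4m$, let $\hat y_i\in\mathcal N$ be a point nearest to $A^{-1}e_i$. Thus $\|\hat y_i-A^{-1}e_i\|\le\delta/8$.

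Fix two smooth functions:

- $\varphi:[0,\infty)\to[0,1]$ is nonincreasing, equals $1$ on $[0,\frac12]$, and vanishes on $[1,\infty)$.
- $\Phi:\mathbb R\to[0,5]$ satisfies $0\le\Phi'\le1$, with $\Phi'=1$ on $[-1,2]$ and $\Phi'=0$ outside $[-2,3]$.

Let $R_l=2^{2l/3}$, $D_0=5$ and $D_l=2D_{l-1}+10R_l$. Then $D_l\le50\cdot2^l$.

Take a complete binary tree with leaves $1,\dots,N_0$. Leaf $j$ receives a uniform index $i_j\in\{1,\dots,4m\}$. Each internal node receives two uniform unit vectors $a,a'\in\mathbb R^p$, its *switch key* and *exit key*. All these choices are independent of each other and of $A$.

Each node has a function $F$ and an exit signal $E$. At leaf $j$,
$$F=-\Phi(\langle e_{i_j},y\rangle),\qquad E=\varphi(\|y-\hat y_{i_j}\|/\delta).$$
At a node of height $l\ge1$, let $(F_1,E_1)$ and $(F_2,E_2)$ belong to its left and right children. With $\zeta=z_l/R_l$ and $\zeta'=z_l'/R_l$, define the bumps
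$$s=\varphi\big(\|\zeta-a\|/\delta\big),\qquad\chi=\varphi\big(\|\zeta-a\|/(2\delta)\big),\qquad E=\varphi\big(\|\zeta'-a'\|/\delta\big),$$
and set
$$F=(1-s)F_1+s(F_2-D_{l-1})-R_l\big[\chi+(1-\chi)E_1\big]\Phi(\langle a,\zeta\rangle)-R_l\,sE_2\,\Phi(\langle a',\zeta'\rangle).\tag{8}$$
Finishing the left child pulls $\zeta$ toward $a$, which activates the right child. Finishing the right child pulls $\zeta'$ toward $a'$.

Finally, let
$$Q_l=\tfrac12\langle y,Ay\rangle+\sum_{h=1}^l\frac{\|z_h\|^2+\|z_h'\|^2}{2R_h},\qquad\bar f=Q_k+F_{\rm root}.$$

**Lemma 3.** *There is an absolute constant $C_1\ge1$ such that, for good $A$,*
$$\bar f(0)-\inf\bar f\le50N_0,\qquad\|\nabla^2\bar f\|\le C_1n^2,\qquad\|\nabla^3\bar f\|\le C_1.$$

*Proof.* By induction, $-D_l\le F\le0$ at height $l$. This gives the first bound.

Let $b_{j,l}$ be the supremum of $\|\nabla^jF\|$ over all points and all nodes of height $l$. For $j\le3$, the $j$-th derivatives of $s,\chi,E_1,E_2$ and of the two $\Phi$ factors in (8) are $O(R_l^{-j})$. The terms in which no derivative falls on $s$ combine $\nabla^jF_1$ and $\nabla^jF_2$ convexly. So for $1\le j\le3$ the product rule gives
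$$b_{j,l}\le b_{j,l-1}+C\sum_{i=1}^jR_l^{-i}\,b_{j-i,l-1}+C\,2^lR_l^{-j}.$$
Since $b_{0,l}\le50\cdot2^l$, we get $b_{1,l}=O(2^{l/3})$. The increments for $j=2$ are then $O(2^{-l/3})$, and those for $j=3$ are $O(2^{-2l/3})$. Both are summable. Adding the quadratic $Q_k$ finishes the proof. ∎

### C.2 Location of the stationary points

**Lemma 4.** *Let $H\succeq I$, $\|v\|=1$ and $\|\hat x-H^{-1}v\|\le\delta/8$. Let $\mu\ge0$, with $\mu=0$ unless $\delta/2\le\|x-\hat x\|\le2\delta$. If the vector*
$$g=Hx-\Phi'(\langle v,x\rangle)v+\mu(x-\hat x)$$
*has norm at most $\delta/4$, then $\|x-\hat x\|<\delta/2$.*

*Proof.* Let $x^*=H^{-1}v$, so that $\langle v,x^*\rangle\in[0,1]$.

Suppose that $\delta/2\le\|x-\hat x\|\le2\delta$. Then $\Phi'(\langle v,x\rangle)=1$ and $\langle x-\hat x,x-x^*\rangle\ge0$. Hence $\langle g,x-x^*\rangle\ge\|x-x^*\|^2$. This gives $\|g\|\ge3\delta/8$, a contradiction.

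Therefore $\mu=0$, and $\|x-\Phi'(\langle v,x\rangle)x^*\|\le\delta/4$. It follows that $\langle v,x\rangle\in[-1,2]$, so $\Phi'(\langle v,x\rangle)=1$. Thus $\|x-\hat x\|\le3\delta/8$. ∎

**Lemma 5.** *Let $A$ be good. For a node of height $l$ and any constant $\lambda\ge0$, every point with $\|\nabla(Q_l+F-\lambda E)\|\le\delta/4$ has $E=1$.*

*Proof.* We use induction on $l$. For a leaf, apply Lemma 4 with $H=A$.

At an internal node we first show that $\chi+(1-\chi)E_1=1$ at the given point. If $\|\zeta-a\|\le\delta$, then $\chi=1$. Otherwise $s=0$, and the gradient in the lower variables is that of $Q_{l-1}+F_1-\lambda_1E_1$. Here $\lambda_1\ge0$ is the value of $R_l(1-\chi)\Phi(\langle a,\zeta\rangle)$ at the point. By induction, $E_1=1$.

The right side of (8) is nonincreasing in $\chi$. It is also nonincreasing in $s$, because $F_2-D_{l-1}\le F_1$. So the gradient in $z_l$ has the form
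$$\zeta-\Phi'(\langle a,\zeta\rangle)a+\mu(\zeta-a),$$
with $\mu$ as in Lemma 4. That lemma, with $H=I$ and $\hat x=a$, gives $s=\chi=1$.

The gradient in the lower variables is now that of $Q_{l-1}+F_2-\lambda_2E_2$ for some $\lambda_2\ge0$. By induction, $E_2=1$. The gradient in $z_l'$ is then $\zeta'-\Phi'(\langle a',\zeta'\rangle)a'+\mu'(\zeta'-a')$, with $\mu'$ as in Lemma 4. Hence $E=1$. ∎

### C.3 Counting queries

Say that a query *hits* $i$ if $\|y-\hat y_i\|\le\delta$. Say that it is *near* a key if the corresponding scaled block, $\zeta$ or $\zeta'$, is within $2\delta$ of that key.

For $j<N_0$, let $a_j$ be the switch key of the lowest common ancestor of leaves $j$ and $j+1$. Let $a_{N_0}$ be the exit key of the root. By Lemma 5, if $A$ is good, every $\delta/4$-stationary point of $\bar f$ is near $a_{N_0}$.

**Lemma 6.** *An $M$-bit algorithm making $T\le N_0q/4$ queries to $\bar f$ makes a query near $a_{N_0}$ with probability at most $0.36$.*

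*Proof.* We may fix the seed.

**Step 1: truncated functions.** Order the indices and keys recursively: left subtree, switch key, right subtree, exit key. The exit signal of a subtree is then the bump attached to its last item.

Define $f_j$ from $\bar f$ by setting to zero the bump of leaf $j$ and all bumps of keys after leaf $j$. Consider an ancestor of leaf $j$. If $j$ lies in its left subtree, then $E_1=s=\chi=0$, and (8) becomes $F=F_1$. If $j$ lies in its right subtree, then $E_2=0$, and the last term of (8) vanishes. So $f_j$ involves no index or key after leaf $j$.

For $j>1$, leaf $j$ lies in the right subtree of the node with switch key $a_{j-1}$. That subtree enters (8) only through terms multiplied by $s$. This gives two facts.

(I) For $j>1$, the answer of $f_j$ to a query not near $a_{j-1}$ does not depend on $i_j$.

(II) Suppose that a query is near no key after leaf $j$, and that $\bar f$ and $f_j$ answer it differently. Then it hits $i_j$, and, if $j>1$, it is near $a_{j-1}$.

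Let $\mathcal E_j$ be the event that none of the $T$ queries in the run on $f_j$ is near a key after leaf $j$. Those keys are independent of this run. A fixed point is near a uniform key with probability at most $e^{-p/4}$, by the usual bound on spherical caps. There are fewer than $2N_0$ keys. Thus all the events $\mathcal E_j$ hold except with probability $2N_0^2Te^{-p/4}\le0.01$.

**Step 2: no state is prepared for many indices.** Fix $j$, and condition on all indices and keys before leaf $j$. For a state $\sigma$, a time $t\le T$ and an index $i\le4m$, consider the following *continuation*. Start round $t$ in state $\sigma$, use $f_j$ with $i_j=i$, and run for $q$ rounds or through round $T$, whichever ends first. Let $\mathcal S(\sigma,t)$ be the set of $i$ whose continuation hits $i$. We claim that
$$\mathbb P\big(|\mathcal S(\sigma,t)|\ge m\text{ for some }\sigma,t\big)\le0.01.\tag{9}$$

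Fix $\sigma$, $t$ and a set $\mathcal I$ of $m$ indices. Run the continuations for $i\in\mathcal I$ one after another. Together they make at most $mq\le K$ queries. To answer a query, a simulator needs the product $Ay$, the list of indices that the query hits, and the points $\hat y_i$ for those indices.

We supply the last two items through a *record*. For each $i\le4m$, the record states either that $i$ is never hit, or which query first hits it. In the second case it also states which of the at most $17^{4K}$ points of $\mathcal N$ within $\delta$ of that query is $\hat y_i$. There are at most
$$(1+K\,17^{4K})^{4m}\le20^{16mK}$$
records.

Each fixed record makes the simulator a deterministic procedure with at most $K$ products. Let it output the points $\hat y_i$, $i\in\mathcal I$, that it decodes from the record, or zero if decoding fails. With the correct record the simulation is exact. If also $\mathcal I\subseteq\mathcal S(\sigma,t)$, every output column is within $\delta/8$ of the corresponding $A^{-1}e_i$.

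Apply (2) with accuracy $\delta/8$, and take a union bound over $\sigma$, $t$, $\mathcal I$ and the record. The probability in (9) is at most
$$2^M\,T\,2^{4m}\,20^{16mK}\,e^{4K^2/n}(125\delta)^{mK}\le\big(64\cdot20^{16}\cdot e^4\cdot125\,\delta\big)^{mK}\le0.01.$$
Here we used $M\le mK$, $K^2/n\le mK$ and $T\le2^K$.**Step 3: few leaves are solved quickly.** In the run on $f_j$, let $t^*$ be the first time that a query is near $a_{j-1}$. For $j=1$, set $t^*=1$. Call leaf $j$ *fast* if $t^*\le T$ and $i_j\in\mathcal S(\sigma_{t^*-1},t^*)$.

By (I), the time $t^*$ and the state $\sigma_{t^*-1}$ are functions of $A$ and the items before leaf $j$. So are the sets $\mathcal S(\sigma,t)$. The index $i_j$ is uniform and independent of all of these. By (9), leaf $j$ is fast with probability at most $1/4+0.01$. By Markov's inequality, at least $N_0/4$ leaves are not fast, except with probability $0.35$.

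**Step 4: the true run.** Let $t_j$ be the first time that the run on $\bar f$ makes a query near $a_j$, and set $t_0=1$. Suppose that $\mathcal E_j$ holds and $t_j\le T$.

The key $a_j$ comes after leaf $j$, so the run on $f_j$ makes no query near it. The two runs must therefore receive different answers at some first time $t<t_j$. Their queries agree through time $t$. By (II), query $t$ hits $i_j$, and $t^*=t_{j-1}\le t$. If leaf $j$ is not fast, then $t\ge t_{j-1}+q$.

Now suppose that all $\mathcal E_j$ hold, that at least $N_0/4$ leaves are not fast, and that $t_{N_0}\le T$. Applying the preceding argument for $j=N_0,\dots,1$ gives $T>qN_0/4$, a contradiction. Hence $\mathbb P(t_{N_0}\le T)\le0.01+0.35$. ∎

### C.4 Rescaling

Let $\epsilon_0=\delta/4$ and $\ell=\sqrt{C_1\epsilon/(\epsilon_0\rho)}$. Define
$$f(w)=\frac{\epsilon\ell}{\epsilon_0}\,\bar f(w/\ell).$$
Choose $n^2=\kappa\sqrt{\epsilon_0/C_1}$, and let $N_0$ be the largest power of two with $50N_0\epsilon\ell/\epsilon_0\le\Delta$. Then $n=\Theta(\sqrt\kappa)$ and $N_0=\Theta(N)$. The conditions $n\ge4$ and $2\le N_0\le N$ hold when $C$ is large.

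For good $A$, Lemma 3 shows that $f\in\mathcal F$. A point $w$ is $\epsilon$-stationary for $f$ exactly when $w/\ell$ is $\epsilon_0$-stationary for $\bar f$.

An algorithm as in Theorem 1 thus gives an $M$-bit algorithm for $\bar f$ that makes a query near $a_{N_0}$ with probability at least $0.99/2>0.36$. Lemma 6 forces $T>N_0q/4$, and (7) gives (1). ∎

## D Proof of Proposition 1

We work in units where $\epsilon=\rho=1$, so that $L=\kappa$ and $\Delta=N$. Let $\varrho=1/(2P)$ and $\|u\|\le\varrho$. The two projections give
$$\langle g_t,u_{t+1/2}-u\rangle\le\tfrac\kappa2\big(\|u_{t-1/2}-u\|^2-\|u_{t+1/2}-u\|^2-\|u_{t+1/2}-u_{t-1/2}\|^2\big),$$
$$\langle m_t,u_t-u_{t+1/2}\rangle\le\tfrac\kappa2\big(\|u_{t+1/2}-u_{t-1/2}\|^2-\|u_{t+1/2}-u_t\|^2-\|u_t-u_{t-1/2}\|^2\big).$$
Since $\|g_t-m_t\|\le\frac\kappa2\|u_t-u_{t-1/2}\|$, the last two negative terms absorb $\langle g_t-m_t,u_t-u_{t+1/2}\rangle$. The midpoint rule gives $f(x_t)-f(x_{t-1})\le\langle g_t,u_t\rangle+\varrho^3/24$. Therefore
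$$f(x_t)-f(x_{t-1})\le\langle g_t,u\rangle+\tfrac\kappa2\big(\|u_{t-1/2}-u\|^2-\|u_{t+1/2}-u\|^2\big)+\varrho^3/24.\tag{10}$$

Consider a block of $P$ steps, with average gradient $\bar g$ and average midpoint $\bar x$. Every midpoint lies within $1/2$ of $\bar x$, so $\|\nabla f(\bar x)-\bar g\|\le1/8$. Suppose that $\|\nabla f(\bar x)\|>1$. Summing (10) with $u=-\varrho\bar g/\|\bar g\|$ shows that $f$ changes by at most
$$-\tfrac7{16}+\tfrac18+\tfrac1{192}<-0.3.$$

Only $x_{t-1}$, $u_{t-1/2}$, $u_t$ and the running sum of midpoints need to be stored. During the first $4N+1$ blocks, all queried points have norm $O(N)$. Their gradients have norm $O(\kappa N)$, because $\|\nabla f(0)\|^2\le2\kappa N$.

Round each stored vector coordinatewise toward zero, with Euclidean error at most $\xi$. This keeps the steps in their ball. Inequality (10) holds for an exact step from any stored state, and rounding within the step adds $O(\kappa N\xi)$ to it. The bound on $\|\nabla f(\bar x)-\bar g\|$ grows by $O(\kappa\xi)$.

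With $\xi=c/(\kappa^2N)$, each unsuccessful block still decreases $f$ by more than $1/4$. So one of the first $4N+1$ blocks succeeds. Each block uses $2P+1$ queries, and each stored coordinate needs $O(\log(2d\kappa N))$ bits. ∎
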